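# First-Order Redundancy of Monotone and m-Modal Distributions

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine, up to a factor $1+o(1)$, the min-max average redundancy of $n$ independent samples from a monotone or $m$-modal distribution over a large alphabet of size $k$. Let $L=\log k-\frac13\log(n(m+1)^2)$. Whenever $m=o(n)$ and $L\to\infty$, the redundancy is asymptotic to $n\rho((m+1)L/n)+\lceil m/2\rceil L$. Here $\rho$ is a single concave function, with $\rho(\alpha)\sim\kappa\alpha^{2/3}$ at zero and $\rho(\alpha)\sim\log\alpha$ at infinity. The constant $\kappa\in(0.72,1.08)$ is the normalized capacity of a Gaussian channel with monotone inputs. Consequently, for any $m<k$, the per-sample redundancy vanishes if and only if $(m+1)\log\frac{ek}{m+1}=o(n)$.**

## I. Introduction

A universal code must describe a sample without knowing which distribution in a class $\mathcal P$ produced it. The price of this ignorance is the *min-max average redundancy*

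$$\overline R(\mathcal P^n)=\inf_{Q_n}\sup_{P\in\mathcal P}D(P^n\|Q_n),$$

where $Q_n$ ranges over distributions on length-$n$ sequences and $D$ is the Kullback-Leibler divergence. For a finite alphabet, the redundancy-capacity theorem [3, 4] states that

$$\overline R(\mathcal P^n)=\sup I(P;X_1^n),\tag{1}$$

where the supremum is over finitely supported priors on $\mathcal P$.

For unrestricted distributions over $k$ symbols, the redundancy is sublinear only if $k=o(n)$. Shape constraints permit much larger alphabets. Acharya, Jafarpour, Orlitsky, and Suresh [1] proved that monotone distributions have redundancy at most $\sqrt{20n\log k\log n}$, and $\Omega(n)$ when $k=2^n$. They bounded the $m$-modal redundancy by $\log\binom km$ plus $m+1$ times the monotone redundancy.

We replace these three bounds by one asymptotic equality. It identifies the leading constant, allows $m$ to grow with $n$, and covers polynomial, exponential, and larger alphabets.

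## II. Terminology

Logarithms are natural, and $a\sim b$ means $a/b\to1$. The class $\mathcal M_k$ consists of the non-increasing distributions on $[k]=\{1,\dots,k\}$. A *mode* of $P$ is an interval of $\{2,\dots,k-1\}$ on which $P$ is constant and whose two neighbors are both more likely or both less likely. As in [1], both minima and maxima count. The class $\mathcal M_{k,m}$ consists of the distributions with at most $m$ modes. Our results are unchanged if a mode may end at $k$, with $P(k+1)=0$, since the lower bounds use distributions that are $m$-modal under both conventions.

Throughout,

$$s=m+1,\quad p=\lceil m/2\rceil,\quad \mu=\frac ns,\quad K=\frac ks,\quad L=\log\frac K{\mu^{1/3}}.$$

An *intensity* is a non-negative, left-continuous step function $f$ on $(0,\infty)$ with finitely many steps and bounded support. Its *mass* is $|f|=\int f$. A function on $[k]$ is identified with the intensity equal to $f(i)$ on $(i-1,i]$. Random functions take finitely many values unless stated otherwise, and constraints on them hold for every value.

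Let $N_f$ be the Poisson process of intensity $f$, and $W$ a standard Brownian motion. For a random intensity $F$, define

$$J(F)=I(F;N_F),\qquad G_v(F)=I(F;Y),\ \text{ where } dY=F\,dt+\sqrt v\,dW.$$

A *$(\nu,T)$-block* is a random intensity of mass at most $\nu$ that is supported on a fixed interval $(0,\ell]$ and is non-increasing there, with values in $[e^{-T},1]$. Let $\Phi(\nu,T)$ be the supremum of $J$ over such blocks, with $\ell$ arbitrary. Define

$$\rho(\alpha)=\sup_{\nu>0}\frac{\Phi(\nu,\alpha\nu)}\nu,\qquad \kappa=\sup\frac{G_1(\Theta)}{(\ell a^2)^{1/3}}.$$

The second supremum is over $\ell,a>0$ and random non-increasing step functions $\Theta:(0,\ell]\to[0,a]$. By Brownian scaling, one may take $\ell=1$.

Finally, let

$$\eta(a,b)=a\log\frac{a+b}a+b\log\frac{a+b}b\le b\log\big(e(1+a/b)\big).$$

This function is symmetric, increasing, and homogeneous of degree one. Since the geometric law maximizes entropy for a given mean, $b$ non-negative integers with expected sum at most $a$ have joint entropy at most $\eta(a,b)$.

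## III. Related Work

Codes for a single monotone symbol were studied in [2–4], and block codes with small redundancy relative to the entropy in [5]. Shamir [6] showed that $\overline R(\mathcal M_k^n)=n^{1/3+o(1)}$ for $n^{1/3}\le k=O(n)$, with the upper bound $O(n^{1/3}\log^2n)$. Precise expansions for fixed or very slowly growing $k$ appear in [7]. For monotone densities bounded away from zero and infinity, [8] gives online estimators with redundancy $O(n^{1/3})$. Metric entropy methods [9] yield rates of this type but lose constant factors. Estimation under these shape constraints in $\ell_1$ distance is treated in [10, 11]. We know of no earlier asymptotic equality for the average redundancy when $k/n^{1/3}\to\infty$, even for $m=0$.

Several of our tools come from earlier work. Poisson sampling was applied to redundancy in [12]. Geometric grids of probability values appear in [6], and averaging over geometric intervals in [1, 10]. Splitting an $m$-modal distribution into monotone pieces follows [1]. Lemma 4 uses the tensorization argument for "more capable" channels [13].

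Intrinsic volumes were used to bound Gaussian capacities in [14]. Mourtada [15] expressed the Gaussian worst-case regret through them. Our upper bound on $\kappa$ reweights the maximum-likelihood density in that identity, as in McKellips' scalar bound [16]. It also uses the relation between Stein's identity and face dimension from [17].

## IV. Results

Our main result, Theorem 12, states that if $m=o(n)$ and $L\to\infty$, then

$$\boxed{\ \overline R(\mathcal M_{k,m}^n)\sim n\,\rho\!\left(\frac{(m+1)L}n\right)+\Big\lceil\frac m2\Big\rceil L\ }\tag{2}$$

With $m=0$, the same formula holds for $\mathcal M_k$. The first term pays for the monotone pieces. The second pays for locating the maxima. Locating the minima costs nothing to first order.

Section V develops the tools. In Section VI, Theorem 5 shows that

$$0.72<\frac3{(2e^{\gamma+3})^{1/3}}\le\kappa\le\frac3{2e^{1/3}}<1.08,$$

where $\gamma$ is Euler's constant. In Section VII we show that $\rho$ is concave, and in Theorem 8 that $\rho(\alpha)\sim\kappa\alpha^{2/3}$ at zero and $\rho(\alpha)\sim\log\alpha$ at infinity. Formula (2) therefore has three regimes.

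1) If $(m+1)L=o(n)$, then
$$\overline R(\mathcal M_{k,m}^n)\sim\kappa\,n^{1/3}\big((m+1)L\big)^{2/3}.$$
For example, $\overline R(\mathcal M_n^n)\sim\kappa n^{1/3}(\frac23\log n)^{2/3}$, where [1] gives $\sqrt{20n}\log n$.

2) If $m$ is fixed and $\frac1n\log k\to\beta\in(0,\infty)$, the per-sample redundancy converges to
$$\rho((m+1)\beta)+\lceil m/2\rceil\beta.$$

3) If $(m+1)L/n\to\infty$, the redundancy is asymptotic to $n\log\frac{\log k}n$ for $m=0$, and to $\lceil m/2\rceil\log\frac k{m+1}$ for $m\ge1$.

Sections VIII and IX prove a non-asymptotic upper bound, and Section X matches it. Corollary 13 then gives the exact condition for vanishing per-sample redundancy for all $m<k$.

We do not have closed forms for $\kappa$ and $\rho$, and (2) does not cover small alphabets, $k=O((ns^2)^{1/3})$.

## V. Slicing monotone distributions

We cut a monotone intensity into slices with known supports and known ranges of values. Note that $J$ is invariant under translation, reflection, and the mass-preserving scaling $F(x)\mapsto cF(cx)$. Also, all values of $F$ are constant on the cells of one finite partition, so the cell counts are sufficient statistics.

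*Lemma 1:*

(a) $J(\sum F_i)\le\sum J(F_i)$. Equality holds if the $F_i$ are independent and supported on fixed disjoint sets.

(b) If $Z$ is a function of $F$, then $J(F)=I(Z;N_F)+J(F|Z)\le H(Z)+J(F|Z)$, where $J(F|Z)=I(F;N_F|Z)$.

(c) If a fixed intensity $g$ is positive wherever $F$ is, then $J(F)\le\mathbb E\int(F-g)^2/g$. In particular, $F\le g$ implies $J(F)\le|g|$.

(d) If $F\le F^+$, $|F|\le a$, and $|F^+-F|\le b$, then $J(F)\le J(F^+)+\eta(a,b)$.

(e) Lengthening cells while keeping the values on them does not decrease $J$.

*Proof:* For (a), $N_{\sum F_i}$ is the superposition of conditionally independent processes $N_{F_i}$, which form a product channel. Part (b) is the chain rule. Part (c) follows from $J(F)\le\mathbb E D(N_F\|N_g)$ and

$$D(N_f\|N_g)=\int\Big(f\log\frac fg-f+g\Big)\le\int\frac{(f-g)^2}g.$$

For (d), obtain $N_{F^+}$ by adding to $N_F$ a process of intensity $F^+-F$. Let $\Lambda$ record, from left to right, which points were added. Then

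$$J(F)\le I(F;N_{F^+},\Lambda)\le J(F^+)+H(\Lambda|N_{F^+}).$$

Coding each mark with probability $b/(a+b)$ for "added" bounds the last term by $\eta(a,b)$. Part (e) is data processing. ■

*Lemma 2:* Let $\mathcal P$ be a class of distributions on $[k]$.

(a) $(1-n^{-1/2})\overline R(\mathcal P^n)\le\sup J(nP)$, the supremum being over random $P\in\mathcal P$.

(b) If $F/|F|\in\mathcal P$ and $0<|F|\le n'$, where $n'\ge n$, then

$$J(F)\le\frac{n'+\sqrt{n'}}n\,\overline R(\mathcal P^n)+\log(e(1+n')).$$

*Proof:* For any prior, let $u_j=I(P;X_1^j)$. The increments $H(X_{j+1}|X_1^j)-H(X_1|P)$ are non-negative and non-increasing, and $u_0=0$. Hence

$$\min(1,j/n)\,u_n\le u_j\le\max(1,j/n)\,u_n.$$

Let $M$ be the number of Poisson points. In (a), $M$ is independent of $P$ and $\mathbb E|M-n|\le\sqrt n$. Thus $J(nP)=\mathbb Eu_M\ge(1-n^{-1/2})u_n$, and (1) applies.

In (b), $J(F)\le H(M)+I(F;N_F|M)$ and $H(M)\le\eta(n',1)$. Given $M=j$ and $F$, the points are $j$ independent samples from $F/|F|$. So $I(F;N_F|M=j)\le\max(1,j/n)\overline R(\mathcal P^n)$. Finally, $\mathbb E\max(n,M)\le n'+\sqrt{n'}$. ■

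*Lemma 3 (Slicing):* Let $F\le h_0$ be a random non-increasing intensity supported in $(0,\ell]$, with $|F|\le\nu$. Let $h_0>h_1>\dots>h_r>0$, with $h_{j+1}=e^{-\delta}h_j$ for $j\ge1$. Then there are fixed points $0=z_0\le\dots\le z_r$ with $h_jz_j\le h_j\ell+1$, and random intensities $F_1,\dots,F_r$ of total mass at most $\nu+r$, with the following properties. Each $F_j$ is supported on $(z_{j-1},z_j]$ and is non-increasing there, with values in $[h_j,h_{j-1}]$. Moreover,

$$J(F)\le\sum_{j=1}^rJ(F_j)+2\eta\Big(\frac\nu{1-e^{-\delta}}+r,\ r\Big)+h_r\ell.$$

The last term may be omitted if $F\ge h_r$ on $(0,\ell]$.

*Proof:* For $1\le j\le r$, write $\{F\ge h_j\}=(0,x_j]$, and put $Z_j=\lceil h_jx_j\rceil$ and $y_j=Z_j/h_j$. We have

$$\sum_jh_jx_j=\int\sum_jh_j\mathbf 1\{F\ge h_j\}\le\frac\nu{1-e^{-\delta}}.$$

So the entropy of $Z=(Z_1,\dots,Z_r)$ is at most one of the two $\eta$ terms. By Lemma 1(b), we may pay this amount and condition on the value of $Z$ with the largest conditional information.

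Set $z_j=\max_{i\le j}y_i\le\ell+1/h_j$ and

$$F^+=\max\big(F,\ h_1\mathbf 1_{(0,y_1]},\dots,h_r\mathbf 1_{(0,y_r]}\big).$$

Then $F^+$ is non-increasing, and $|F^+-F|\le\sum_jh_j(y_j-x_j)\le r$. By Lemma 1(d), replacing $F$ by $F^+$ costs at most the other $\eta$ term.

Let $F_j$ be the restriction of $F^+$ to $(z_{j-1},z_j]$. Its values lie in $[h_j,h_{j-1}]$ by construction. Beyond $z_r$ we have $F^+=F<h_r$. This remainder has information at most $h_r\ell$ by Lemma 1(c), and it vanishes if $F\ge h_r$ on $(0,\ell]$. Lemma 1(a) completes the proof. ■

## VI. The Gaussian constant

On a thin slice, the Poisson channel is nearly Gaussian. The next comparison has no additive error, whatever the length of the slice.

*Lemma 4:* If $F$ is supported on a fixed interval and has values in $[a,b]$ there, with $a>0$, then

$$G_b(F)\le J(F)\le G_a(F).$$

*Proof:* First consider one cell of length $w$, with input $X\in[a,b]$ of mean $x$. Let the output law $Q_X$ be either Poisson with mean $wX$, or normal with mean $wX$ and variance $wv$. The information is

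$$\mathbb E D(Q_X\|Q_x)-D(\mathbb EQ_X\|Q_x).$$

With $X'$ an independent copy of $X$, the second divergence is at most

$$\chi^2(\mathbb EQ_X\|Q_x)=\mathbb Ee^{w(X-x)(X'-x)/v}-1=O(w^2),$$

where $v=x$ in the Poisson case. This bound is uniform in the law of $X$.

The first divergence is $w\operatorname{Var}(X)/(2v)$ in the normal case. In the Poisson case it is $w\mathbb E[X\log(X/x)-X+x]$. By Taylor's theorem, this lies between $w\operatorname{Var}(X)/(2b)$ and $w\operatorname{Var}(X)/(2a)$. Thus both inequalities hold for one cell, up to $O(w^2)$.

Now refine the partition of $F$ into cells of lengths $w_i$, and switch the cell outputs from Poisson to normal one at a time. By the chain rule, switching cell $i$ changes only the information in its output conditional on all other outputs. That is an average of one-cell informations with input laws on $[a,b]$. The accumulated error is therefore $O(\sum w_i^2)$, which vanishes under refinement. ■

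In particular, if $F$ is non-increasing on a fixed interval of length $\ell$, with values in $[c,ce^\delta]$, then

$$J(F)\le G_1\big((F-c)/\sqrt c\big)\le\kappa\,(c\ell)^{1/3}(e^\delta-1)^{2/3}.\tag{3}$$

To bound $\kappa$ we use two published results.

- Gao and Vitale [18] showed that the closed convex hull of $\{\mathbf 1_{(0,t]}:0\le t\le1\}$ in $L^2(0,1)$ has $j$th intrinsic volume $\pi^{j/2}/(j!\,\Gamma(1+j/2))$. This is by definition the supremum of the $j$th intrinsic volume $V_j$ over its finite-dimensional compact convex subsets.
- Dufresne [19] showed that $\int_0^\infty e^{W(t)-t/2}dt$ has the law of $2/E$, where $E$ is a standard exponential variable.

*Theorem 5:* $\ 3(2e^{\gamma+3})^{-1/3}\le\kappa\le\frac32e^{-1/3}$.

*Proof:* *Upper bound.* Let $\Theta:(0,1]\to[0,a]$ be non-increasing. Its values span a subspace of $L^2(0,1)$, which we identify with $\mathbb R^d$. Their convex hull is a polytope $C$. The channel reduces to $Y=\Theta+\zeta$ with $\zeta$ standard normal.

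Let $\Pi(y)$ be the projection of $y$ on $C$. Let $j(y)$ be the dimension of the face whose relative interior contains $\Pi(y)$. Define the probability density

$$Q(y)=S^{-1}(2\pi)^{-d/2}\exp\big(-\tfrac12\|y-\Pi(y)\|^2-\tfrac12j(y)\big).$$

Recall that $V_j(C)$ is the sum, over $j$-dimensional faces, of volume times external angle. Integrating over each face and its normal cone gives $S=\sum_jV_j(C)(2\pi e)^{-j/2}$.

Fix an input $\theta\in C$ and put $\Delta=\Pi(Y)-\theta$. The projection inequality $\langle\zeta-\Delta,\Delta\rangle\ge0$ gives

$$\|Y-\Pi(Y)\|^2-\|\zeta\|^2=\|\Delta\|^2-2\langle\zeta,\Delta\rangle\le-\langle\zeta,\Delta\rangle.$$

The map $\Pi$ is Lipschitz, with divergence $j(y)$ almost everywhere. Gaussian integration by parts yields $\mathbb E\langle\zeta,\Delta\rangle=\mathbb Ej(Y)$. Hence $D(\mathcal N(\theta,I)\|Q)\le\log S$ for every $\theta\in C$, and $G_1(\Theta)\le\log S$.

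The polytope $C/a$ lies in the body of [18]. Also, $\Gamma(1+t)\ge x^te^{-x}$ for $x>0$ and $t\ge0$. Therefore

$$S\le\sum_{j\ge0}\frac{(a/\sqrt{2e})^j}{j!\,\Gamma(1+j/2)}\le\exp\Big(x+\frac a{\sqrt{2ex}}\Big).$$

Taking $x=\frac12(a^2/e)^{1/3}$ gives $G_1(\Theta)\le\frac32e^{-1/3}a^{2/3}$.

*Lower bound.* Let $\tau_1>\dots>\tau_r$ be $r$ independent uniform points of $(0,\ell)$, sorted, and let $\Theta=\sum_j\mathbf 1_{(0,\tau_j]}$. This input has infinitely many values. It may still be used, because we can round the $\tau_j$ to finer and finer grids and mutual information is lower semicontinuous.

Since $\Theta^2=\sum_j(2j-1)\mathbf 1_{(0,\tau_j]}$, the log-likelihood of $t_1>\dots>t_r$ is $\sum_j\phi_j(t_j)$, where $\phi_j(t)=Y(t)-(j-\frac12)t$. Thus

$$G_1(\Theta)=-\mathbb E\log\Big(\frac{r!}{\ell^r}\int_{\ell>t_1>\dots>t_r>0}\prod_je^{\phi_j(t_j)-\phi_j(\tau_j)}\,dt\Big).$$

We have $\Theta\ge j$ to the left of $\tau_j$ and $\Theta\le j-1$ to its right. Hence

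$$\phi_j(t)-\phi_j(\tau_j)\le W(t)-W(\tau_j)-|t-\tau_j|/2.$$

Extend $W$ to the whole line and enlarge the domain of integration to $\mathbb R^r$. The integral then factors. By [19], each factor has the law of $2/E_1+2/E_2$, with $E_1,E_2$ independent standard exponentials. Its expected logarithm is $\log2+1+\gamma$, because $\mathbb E\log E_i=-\gamma$ and $\mathbb E\log(E_1+E_2)=1-\gamma$. So

$$G_1(\Theta)\ge\log(\ell^r/r!)-r(\log2+1+\gamma).$$

For $\ell=2e^{\gamma+3}r$, the right side is $3r-o(r)$. Divide by $(\ell r^2)^{1/3}$ and let $r\to\infty$. ■

## VII. The redundancy function

*Lemma 6:* The function $\Phi$ is non-decreasing in both arguments, and

$$\Phi(\nu,T)+\Phi(\nu',T')\le\Phi(\nu+\nu',T+T').\tag{4}$$

The function $\rho$ is non-decreasing, concave, and continuous on $(0,\infty)$. Moreover, $\rho(\alpha)\le\log(1+2\alpha)+3$, and $\rho(\alpha)\le(\kappa+o(1))\alpha^{2/3}$ as $\alpha\to0$.

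*Proof:* Monotonicity is immediate. For (4), take independent blocks $B$ and $B'$, with $B$ supported on $(0,\ell]$. Append $e^{-T}B'(e^{-T}(x-\ell))$ to $B$ and use Lemma 1(a). Fekete's lemma now gives $\rho(\alpha)=\lim_{\nu\to\infty}\Phi(\nu,\alpha\nu)/\nu$. Applying (4) with masses $\lambda\nu$ and $(1-\lambda)\nu$ proves concavity.

Next, let $B$ be a $(\nu,\alpha\nu)$-block with $\nu\ge1$. Its support has length at most $\nu e^{\alpha\nu}$. It is therefore covered by $b\le2+\log_2\nu+2\alpha\nu$ of the intervals $(0,1],(1,2],(2,4],\dots$. Let $\bar B$ be the average of $B$ on each such interval $I$. The interval counts have entropy at most $\eta(\nu,b)$. Given the counts, compare the positions of the points with uniform positions. This bounds the remaining information by

$$\mathbb E\int B\log\frac B{\bar B}\le\mathbb E\int\frac{B^2}{\bar B}\le\mathbb E\sum_I|I|\max_IB\le1+2\nu.$$

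The last step holds because each summand after the first is at most twice the mass of the preceding interval. Dividing by $\nu\to\infty$ gives $\rho(\alpha)\le\eta(1,2\alpha)+2\le\log(1+2\alpha)+3$. Being finite and concave, $\rho$ is continuous.

Finally, fix $\delta>0$ and let $\nu=r\delta/\alpha$. Apply Lemma 3 to a $(\nu,r\delta)$-block, with $h_j=e^{-j\delta}$. Since $\sum_jh_j(z_j-z_{j-1})\le\nu+r$, inequality (3) and concavity of the cube root give

$$\sum_jJ(F_j)\le\kappa(\nu+r)^{1/3}\big(r(e^\delta-1)\big)^{2/3}.$$

Dividing by $\nu$ and letting $r\to\infty$, we obtain for small $\alpha$

$$\rho(\alpha)\le\kappa\Big(1+\frac\alpha\delta\Big)^{1/3}\Big(\alpha\,\frac{e^\delta-1}\delta\Big)^{2/3}+O_\delta\Big(\alpha\log\frac1\alpha\Big).$$

Divide by $\alpha^{2/3}$, let $\alpha\to0$, and then let $\delta\to0$. ■

The lower bound needs near-optimal blocks that are coarse enough to be placed on the integers, uniformly in $\alpha$.

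*Lemma 7:* For every $\epsilon\in(0,\frac12)$ there is a constant $A$ with the following property. For every $\alpha>0$, some $(\nu,\alpha\nu)$-block $B$ consists of cells of one length $w$ and satisfies

$$J(B)\ge(1-2\epsilon)\nu\rho(\alpha),\qquad \frac{\alpha^{-2/3}}A\le\nu\le A(1+\alpha^{-2/3}),\qquad w\ge\frac\nu A.$$

*Proof:* Averaging a random step function over $q$ equal cells preserves its monotonicity, its mass, and the bounds on its values. As $q\to\infty$, each of its finitely many values converges in $L^1$ and $L^2$. The output laws then converge in total variation, so $J$ and $G_1$ converge. Equal cells therefore suffice in the definitions of $\Phi$ and $\kappa$. Write $T=\alpha\nu$.

*Small $\alpha$.* Fix $a>0$ and a non-increasing $\Theta:(0,1]\to[0,a]$ with $q$ equal cells and $G_1(\Theta)\ge(1-\epsilon)\kappa a^{2/3}$. Let $\nu$ solve $\nu(1-e^{-\alpha\nu})^2=a^2$. Then $T(1-e^{-T})^2=\alpha a^2$, so $\nu\sim(a/\alpha)^{2/3}$ as $\alpha\to0$. The function

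$$B(x)=e^{-T}+\nu^{-1/2}\Theta(x/\nu),\qquad 0<x\le\nu,$$

is a $(\nu,T)$-block with $w=\nu/q$. By Lemma 4,

$$J(B)\ge G_1(B)=G_1(\Theta)\ge(1-\epsilon-o(1))\,\nu\kappa\alpha^{2/3}.\tag{5}$$

*Large $\alpha$.* Let $\nu=\epsilon(1+\epsilon)$ and $d=\lfloor T\rfloor$, and let $\xi$ be uniform on $[d]$. Put $B_0=2^{-\xi}\mathbf 1_{(0,\epsilon2^\xi]}$, and let $B=\max(B_0,e^{-T})$ on $(0,\epsilon2^d]$. Then $|B_0|=\epsilon$ and $|B-B_0|\le\epsilon(2/e)^d\to0$. For large $\alpha$, $B$ is thus a $(\nu,T)$-block with $w=\epsilon$. By Lemma 1(d), $J(B)\ge J(B_0)-o(1)$.

The number of points of $N_{B_0}$ is independent of $\xi$, and is positive with probability $1-e^{-\epsilon}$. For one point $X$, the variable $\xi-\lceil\log_2(X/\epsilon)\rceil$ is geometric with entropy $\log4$. Hence $I(\xi;X)\ge\log(d/4)$, and

$$J(B)\ge(1-e^{-\epsilon})\log(d/4)-o(1)\ge\big(1-\tfrac32\epsilon-o(1)\big)\nu\log\alpha.\tag{6}$$

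*Remaining $\alpha$.* By Lemma 6, inequalities (5) and (6) settle all $\alpha$ outside a compact subinterval of $(0,\infty)$. Cover that subinterval by finitely many intervals $[\alpha_i,(1+\epsilon)\alpha_i]$. For each $i$, fix a $(\nu_i,\alpha_i\nu_i)$-block with equal cells and information at least $(1-\epsilon)\nu_i\rho(\alpha_i)$. It serves the whole $i$th interval, since concavity gives $\rho(\alpha)\le(1+\epsilon)\rho(\alpha_i)$ there. ■

*Theorem 8:* $\rho(\alpha)\sim\kappa\alpha^{2/3}$ as $\alpha\to0$, and $\rho(\alpha)\sim\log\alpha$ as $\alpha\to\infty$.

*Proof:* Combine Lemma 6 with (5) and (6), and let $\epsilon\to0$. ■

## VIII. Upper bound on monotone redundancy

From now on, let $h=\mu^{2/3}$. We show that only the values between $he^{-L}$ and $h$ matter to first order. The error term is linear in mass and length, so it can later be summed over monotone pieces. In this section and the next, implied constants are absolute.

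*Theorem 9:* Let $\mu\ge1$, $L>0$, and $r=1+\lceil\log\mu\rceil$. Every random non-increasing intensity $F$ on $[\ell]$ with $|F|\le\nu$ satisfies

$$J(F)\le\Phi(\nu+r,L)+O\Big(\mu^{1/3}\Big(1+\frac\nu\mu+\frac\ell K\Big)\Big).$$

*Proof:* The symbols with $F(i)>h$ form an initial segment of length at most $\nu/h$. Let $Z$ list the integers $a_i=\lfloor\sqrt{F(i)}\rfloor$ on that segment. They are positive and non-increasing, and $\sum a_i^2\le\nu$. Weighting each such list by $e^{(\nu-\sum a_i^2)/h}\ge1$ shows that the number of lists is at most

$$e^{\nu/h}\prod_{a\ge1}\frac1{1-e^{-a^2/h}}\le\exp\Big(\frac\nu h+\sqrt h\int_0^\infty\log\frac1{1-e^{-u^2}}\,du\Big).$$

The integral is finite, so $H(Z)$ is within the error term. Condition on $Z$. By Lemma 1(c) with $g(i)=(a_i+1)^2$, the initial segment carries information at most $4\nu/h$.

Translate the rest of $F$ to the origin and apply Lemma 3 with $\delta=1$ and

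$$h_0=h,\qquad h_j=he^{-L-(j-1)}=\frac{\mu e^{1-j}}K\quad(1\le j\le r).$$

After scaling, $F_1$ is a $(\nu+r,L)$-block, so $J(F_1)\le\Phi(\nu+r,L)$. By (3), the other slices contribute

$$O\Big(\sum_{j=2}^r(h_j\ell+1)^{1/3}\Big)=O\big((\mu\ell/K)^{1/3}+r\big).$$

The last two terms in Lemma 3 are $O(r\log(2+\nu))$ and $h_r\ell\le\ell/K$. All of these are within the stated error, because $r^2=O(\mu^{1/3})$ and $\log(2+\nu)\le\log(2\mu)+\nu/\mu$. ■

## IX. Upper bound on m-modal distributions

Lemma 1(a) does not require the summands to have known disjoint supports. We therefore only need to describe the maxima.

*Theorem 10:* If $\mu\ge1$ and $L>0$, then

$$(1-n^{-1/2})\,\overline R(\mathcal M_{k,m}^n)\le\Big(1+\frac{3+\log\mu}\mu\Big)n\rho(L/\mu)+pL+O(s\mu^{1/3}).$$

*Proof:* By Lemma 2(a), it suffices to bound $J(nP)$ for a random $P\in\mathcal M_{k,m}$. Cut $[k]$ after the first point of each mode. This splits $nP$ into at most $s$ monotone pieces of alternating directions.

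Maxima and minima alternate, so there are at most $p$ maxima. The cuts at the maxima divide $[k]$ into *gaps*. Each gap consists of a non-increasing piece followed by a non-decreasing piece. The only exceptions are that the first gap may lack the former and the last gap may lack the latter.

Let $Z$ record the cuts at the maxima, these two exceptions, and the masses of the pieces rounded up to integers $\nu_i$. Then $\sum\nu_i\le n+s$, and

$$H(Z)\le p\log\frac{ek}p+\log4+\eta(n+s,s)\le pL+O(s\mu^{1/3}).$$

The first term is absent if $p=0$. Otherwise we used $s\le3p$ and $\log K=L+\frac13\log\mu$.

Condition on $Z$, and extend each piece by zero to the rest of its gap. After translation and possibly reflection, piece $i$ is a non-increasing function on a known set $[\ell_i]$. Each gap holds at most two pieces, so $\sum\ell_i\le2k$. Lemma 1(a), Theorem 9, and (4) give

$$J(nP|Z)\le\Phi\big(n+s(r+1),\,sL\big)+O(s\mu^{1/3}).$$

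By the definition and monotonicity of $\rho$, the first term is at most $(n+s(r+1))\rho(L/\mu)$. Since $r+1\le3+\log\mu$, Lemma 1(b) completes the proof. ■

## X. Lower bound

We first concatenate blocks into one monotone piece on the integers. We then attach such pieces to randomly placed maxima.

*Lemma 11:* Fix $\epsilon\in(0,\frac12)$, and let $\mu,L\to\infty$. There is a random non-increasing function $U$ on a fixed set $[\ell]$, with $0<U\le h$, such that

$$\ell=o(K),\qquad|U|\le(1+o(1))\mu,\qquad J(U)\ge(1-2\epsilon-o(1))\,\mu\rho(L/\mu).$$

*Proof:* Take the block $B$ of Lemma 7 for $\alpha=L/\mu$. Let it have $q$ cells of length $w$, and put $T=\alpha\nu$ and $r=\lfloor\mu/\nu\rfloor$. The bounds on $\nu$ give

$$\nu=o(h),\qquad r\to\infty,\qquad rT\le L,\qquad T\ge\alpha^{1/3}/A.$$

Consequently,

$$\sigma:=\sum_{j\ge0}e^{-jT}\le1+\frac1T=o(\mu^{1/3}).$$

Concatenate $r$ independent copies of $B$, indexed by $j=0,\dots,r-1$. In copy $j$, multiply the values by $he^{-jT}$ and give each cell the integer length $\lceil we^{jT}/h\rceil$. The result $U$ is non-increasing and at most $h$. By scaling invariance and Lemma 1(a, e), $J(U)\ge rJ(B)$, which is the claimed information bound.

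Copy $j$ has mass at most $\nu(1+he^{-jT}/w)\le\nu+Ahe^{-jT}$. Hence $|U|\le\mu+Ah\sigma=(1+o(1))\mu$.

Since $B\ge e^{-T}$ on its support, $qw\le\nu e^T$, and so $q\le Ae^T$. Therefore

$$\ell\le\sum_{j=0}^{r-1}\Big(q+\frac{qwe^{jT}}h\Big)\le Are^T+\frac\nu h\,\sigma e^L.$$

The second term is $o(\mu^{1/3}e^L)=o(K)$. So is the first, because $r\le L/T\le A\mu^{1/3}L^{2/3}$ and eventually $T\le L/r\le L/2$. ■

*Theorem 12:* If $m=o(n)$ and $L\to\infty$, then

$$\overline R(\mathcal M_{k,m}^n)\sim n\rho(sL/n)+pL.$$

For $m=0$, the same holds for $\overline R(\mathcal M_k^n)$.

*Proof:* By Theorems 5 and 8 and the monotonicity of $\rho$, there is $c>0$ with $\rho(\alpha)\ge c\min(\alpha^{2/3},1)$. Thus

$$n\rho(L/\mu)\ge c\,s\mu^{1/3}\min(L,\mu)^{2/3}.$$

Since $\mu,L\to\infty$ and $s\mu^{1/3}\ge n^{1/3}$, terms of order $s\mu^{1/3}$ or $\log n$ are negligible. Theorem 10 now gives the upper bound.

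For the lower bound, let $K_0=\lfloor K\rfloor$. If $m$ is even, place a copy of $U$ at the start of the first $K_0$ symbols. Follow this with $p$ windows of $2K_0$ symbols each. If $m$ is odd, use only the $p$ windows. In both cases we use $sK_0\le k$ symbols.

In each window, choose a center $Z$ uniformly among the middle $K_0$ symbols and give it intensity $3h$. Place a copy of $U$ immediately to its right, and a reflected copy immediately to its left. They fit because $\ell=o(K)$. All choices are independent, and all other symbols have intensity zero.

Call the result $F$. It contains $s$ copies of $U$, and $|F|\le(1+o(1))n$. It has $p$ maxima. It has $p$ minima if $m$ is even, and $p-1$ if $m$ is odd. Hence $F/|F|\in\mathcal M_{k,m}$, and $F/|F|\in\mathcal M_k$ when $m=0$.

We claim that a given center can be recovered with probability $1-o(1)$, as the only symbol of its window with count at least $2h$. The center reaches this count with probability $1-o(1)$. A symbol of intensity $\lambda\le h$ reaches it with probability at most

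$$\lambda\Pr(\mathrm{Poisson}(h)\ge2h-1)\le\lambda e^{-\Omega(h)}.$$

Summed over the window, this is $O(\mu)e^{-\Omega(\mu^{2/3})}=o(1)$, which proves the claim.

By Fano's inequality, the counts in a window carry information at least $(1-o(1))\log K_0\ge(1-o(1))L$ about its center. Given the center, they carry a further $2J(U)$. Lemma 1(a, b) yields

$$J(F)\ge sJ(U)+(1-o(1))pL\ge(1-2\epsilon-o(1))\big(n\rho(L/\mu)+pL\big).$$

Apply Lemma 2(b) with $n'=(1+o(1))n$, and let $\epsilon\to0$. ■

*Corollary 13:* For arbitrary sequences $k=k(n)$ and $m=m(n)$ with $m<k$,

$$\overline R(\mathcal M_{k,m}^n)=o(n)\iff(m+1)\log\frac{ek}{m+1}=o(n).$$

*Proof:* By passing to subsequences, it suffices to treat three cases.

If $s=\Omega(n)$, the right side fails. Give the first $\min(s,n)$ symbols independent intensities, uniform on $\{\frac12,1\}$. The resulting function has at most $m$ modes, mass at most $n$, and information $\Omega(n)$. By Lemma 2(b), the left side fails too.

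In the other two cases $\mu\to\infty$, and then $\frac sn\log\frac{ek}s=L/\mu+o(1)$.

If $L$ is bounded above, the right side holds and $k=O(s\mu^{1/3})=o(n)$. The symbol counts are sufficient statistics, so (1) gives $\overline R(\mathcal M_{k,m}^n)\le\eta(n,k)=o(n)$.

If $L\to\infty$, Theorem 12 shows that the per-sample redundancy is asymptotic to $\rho(L/\mu)+\frac ps\cdot\frac L\mu$. By Theorem 8 and the monotonicity of $\rho$, this vanishes exactly when $L/\mu\to0$. ■
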